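# On convergence of chains with non-expansive occupational self-interactions

Claude

*Autonomous unpublished manuscript*

A self-interacting chain chooses its transition kernel according to its own occupation measure. Del Moral and Miclo proved that this measure converges when the map sending a measure to the invariant law of the associated kernel is a strict contraction in an integral sense. We treat the critical case, where this map is only non-expansive for a Wasserstein distance and may have a continuum of fixed points. On a compact metric space, under mild uniform mixing and regularity assumptions, we show that all $W_1$-non-expansive chains converge almost surely if and only if the space carries a majorizing measure. On a bounded Polish space, under the same assumptions and with tight invariant laws, it suffices that the fixed points of finite quantization entropy be dense among all fixed points. In that setting no entropy condition is needed if the integral inequality of Del Moral and Miclo holds with constant one. For kernels that ignore the present position, we also prove a Euclidean version, where the condition on fixed points becomes, for $W_1$, an $L\log L$ moment.

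**Keywords:** self-interacting chain; non-expansive map; a.s. convergence; Wasserstein distance; majorizing measure; quantization

## 1. Introduction

Del Moral & Miclo (2004) studied chains with occupational self-interactions as algorithms for solving $\Pi K_\Pi=\Pi$. Their main assumption is an integral Lipschitz inequality, with constant $\Lambda<1$, for the map $\varpi$ sending $\mu$ to the invariant law of $K_\mu$. The fixed point is then unique, and the convergence exponent is $\frac12\wedge(1-\Lambda)$. Their remark 5.1 points to the case of several fixed points. This case begins at $\Lambda=1$, which is the value for Pólya urns and, in metric form, for genetic recombination and Kac's collision model. The difficulty is that no restoring force acts along the set of fixed points, so sampling errors may accumulate for ever.

We determine when they do. Say that a compact metric space $E$ *carries a majorizing measure* if some probability $\sigma$ satisfies

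$$\sup_{x\in E}\int_0^\infty\ln\frac1{\sigma(B(x,r))}\,\mathrm dr<\infty, \tag{1.1}$$

where balls are closed. This is the finiteness of Talagrand's functional $\gamma_1(E)$ (see Talagrand 2021). Under the mixing and regularity hypothesis 2.1, we prove that (1.1) is necessary and sufficient for the convergence of every chain on $E$ whose map $\varpi$ is $W_1$-non-expansive.

Earlier measure-valued results mostly concern a single attracting fixed point (Benaïm *et al.* 2018; Mailler & Villemonais 2020; Du *et al.* 2023), or describe the set of limit points (Benaïm *et al.* 2002). For non-expansive maps, the deterministic theory goes back to Ishikawa (1976). Stochastic versions are known in finite dimension (Abounadi *et al.* 2002; Bravo & Cominetti 2024; Blaser & Zhang 2024) and in Hilbert space with summable errors (Combettes & Pesquet 2015). We know of no earlier necessary and sufficient condition.

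Our proof does not sum the sampling errors in Wasserstein distance. We only estimate their effect on the distance to a fixed point, and this effect depends on the complexity of that fixed point alone. The corresponding principle for independent samples is the lower complexity adaptation of Hundrieser *et al.* (2024).

### (a) The framework

Let $(E,d)$ be a complete separable metric space and let $p\ge1$. Write $\mathcal P_p(E)$ for the probabilities with a finite $p$th moment, $W_p$ for the Wasserstein distance, and $\mathcal T=W_p^p$. Kantorovich duality (Villani 2009, theorem 5.10) states that

$$\mathcal T(\mu,\nu)=\sup\{\mu[\varphi]+\nu[\psi]:\ \varphi,\psi\in C_b(E),\ \varphi(x)+\psi(y)\le d(x,y)^p\}. \tag{1.2}$$

In particular $\mathcal T$ is jointly convex. Also, $W_1(\mu,\nu)$ is the supremum of $(\mu-\nu)[f]$ over 1-Lipschitz functions $f$.

If $\nu$ is supported by a finite set $A$, then

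$$\mathcal T(\mu,\nu)=\sup_a\,(\mu[\varphi_a]+\nu[a]),\qquad \varphi_a(x):=\min_{y\in A}\,(d(x,y)^p-a(y)), \tag{1.3}$$

where $a$ ranges over the functions on $A$ with maximum $0$. For such $\nu$,

$$\mathcal T(\mu,\nu)-\mathcal T(\mu',\nu)\le\sup_a\,(\mu-\mu')[\varphi_a]. \tag{1.4}$$

Let $K_\mu(x,\cdot)$ be probability kernels, jointly measurable in $(\mu,x)$. The chain $(X_n)_{n\ge1}$, with natural filtration $(\mathcal F_n)$, has an arbitrary initial law and evolves by

$$\mathbb P[X_{n+1}\in\cdot\mid\mathcal F_n]=K_{S_n}(X_n,\cdot),\qquad S_n:=\frac1n\sum_{1\le i\le n}\delta_{X_i}.$$

We call it an *urn* if $K_\mu(x,\cdot)=\varpi(\mu)$ for all $x$. The map $\varpi$ is *non-expansive* if $W_p(\varpi(\mu),\varpi(\nu))\le W_p(\mu,\nu)$ for all $\mu,\nu$. Its set of fixed points is $\mathrm{Fix}(\varpi)$.

For $m\le n$, set

$$R_{m,n}:=\frac1n\Big(mS_m+\sum_{m\le j<n}\varpi(S_j)\Big),\qquad D_{m,n}:=S_n-R_{m,n}=\frac1n\sum_{m\le j<n}\big(\delta_{X_{j+1}}-\varpi(S_j)\big).$$

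Let $\mathcal B_l$ be the set of pairs $(m,n)$ with $l\le m\le n\le2l$. If $\varpi$ is non-expansive and $\Pi\in\mathrm{Fix}(\varpi)$, convexity gives

$$n\,\mathcal T(R_{m,n},\Pi)\le m\,\mathcal T(S_m,\Pi)+\sum_{m\le j<n}\mathcal T(S_j,\Pi). \tag{1.5}$$

The letter $C$ denotes finite constants that do not depend on time indices.

### (b) Plan of the paper

In §2 we show that $S_n$ approaches $\mathrm{Fix}(\varpi)$, and in §3 we give two conditions under which it converges. Section 4 contains the counterexamples and the characterization by (1.1). Urns on Euclidean spaces are treated in §5. Two appendices contain a difference inequality and the facts we need about entropy. Our necessity results concern $p=1$ only, and we give no rate of convergence.

## 2. Approaching the set of fixed points

In this section and the next the metric is bounded, and we normalize it so that $d\le1$. Every $W_p$ then metrizes weak convergence.

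**Hypothesis 2.1.** *Each $K_\mu$ has an invariant probability $\varpi(\mu)$. There exist $L\ge0$, $\kappa\in(0,1]$ and a non-increasing sequence $\beta$ with $\sum_n\beta(n)/n<\infty$ such that, for all $x,\mu,\nu$ and $n\ge1$,*

$$W_1(\delta_xK_\mu^n,\varpi(\mu))\le\beta(n),\qquad W_1(\delta_xK_\mu^n,\delta_xK_\nu^n)\le Ln\|\mu-\nu\|_{\rm tv}^\kappa.$$

The invariant probability is then unique, so $\mathrm{Fix}(\varpi)$ is the set of solutions of $\Pi K_\Pi=\Pi$. The hypothesis holds, for instance, if the kernels satisfy a common Doeblin condition and are Lipschitz in $\mu$ for total variation, uniformly in $x$.

**Hypothesis 2.2.** *The map $\varpi$ is non-expansive for $W_p$, and its range is tight.*

Tightness is automatic when $E$ is compact. All the other requirements follow from the single inequality

$$\mathcal T(K_\mu(x,\cdot),K_\nu(y,\cdot))\le\lambda\,d(x,y)^p+(1-\lambda)\,\mathcal T(\mu,\nu),\qquad\text{for some }\lambda\in[0,1). \tag{2.1}$$

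Indeed, (2.1) makes each $K_\mu$ a strict contraction for $W_p$. By iteration it also gives $\mathcal T(\delta_xK_\mu^n,\delta_xK_\nu^n)\le\mathcal T(\mu,\nu)$. So we may take $\kappa=1/p$, and letting $n\to\infty$ shows that $\varpi$ is non-expansive. Condition (2.1) is a metric form of hypothesis 2.1 of Del Moral & Miclo (2004), at the excluded value $\lambda_1+\lambda_2=1$.

**Proposition 2.3.** *Under hypotheses 2.1 and 2.2, almost surely $(S_n)$ is relatively compact and all its limit points belong to $\mathrm{Fix}(\varpi)$.*

The proof has a stochastic step and a deterministic step.

### (a) A truncated resolvent estimate

We use a truncated version of the resolvent decomposition of Del Moral & Miclo (2004, §3). Set

$$\epsilon(l):=\beta(\lceil l^{\kappa/8}\rceil)+l^{-\kappa/10}.$$

This sequence is non-increasing, and $\sum_k\epsilon(2^k)<\infty$.

**Lemma 2.4.** *Assume hypothesis 2.1. If $\mathcal G$ is a family of at most $(l+1)^{\lceil\sqrt l\rceil}$ functions, all 1-Lipschitz, then*

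$$\mathbb E\Big[\max_{(m,n)\in\mathcal B_l}\max_{f\in\mathcal G}|D_{m,n}[f]|\ \Big|\ \mathcal F_l\Big]\le C\epsilon(l).$$

*Proof.* We may assume that $\|f\|_\infty\le1$. Let $h=\lceil l^{\kappa/8}\rceil$ and $g_j=\sum_{0\le i<h}K_{S_j}^i[f]$. Then $f=g_j-K_{S_j}[g_j]+K_{S_j}^h[f]$, so

$$\begin{aligned}f(X_j)-\varpi(S_j)[f]={}&\{g_j(X_{j+1})-K_{S_j}[g_j](X_j)\}+\{g_j(X_j)-g_{j+1}(X_{j+1})\}\\&+(g_{j+1}-g_j)(X_{j+1})+\{K_{S_j}^h[f](X_j)-\varpi(S_j)[f]\}.\end{aligned}$$

The first term is a martingale increment bounded by $2h$, and the second telescopes. The third is at most $Ch^2j^{-\kappa}$ in absolute value, because $\|S_{j+1}-S_j\|_{\rm tv}\le2/j$. The last is at most $\beta(h)$ in absolute value. Replacing $f(X_j)$ by $f(X_{j+1})$ changes a sum over consecutive indices by at most $2$.

By the maximal Azuma–Hoeffding inequality and a union bound, the conditional expectation is therefore at most

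$$C\Big(h\sqrt{\ln(2|\mathcal G|)/l}+h/l+h^2l^{-\kappa}+\beta(h)\Big)\le C\epsilon(l).\qquad\blacksquare$$

Now let $A$ have at most $\lceil\sqrt l\rceil$ points. The functions $\varphi_a$ of (1.3) are $p$-Lipschitz, and replacing $a$ by $a\vee(-1)$ does not change $\varphi_a$. Rounding $a$ to multiples of $1/l$ changes $\varphi_a$ by at most $1/l$. Hence, for any exponent $p$,

$$\mathbb E\Big[\max_{(m,n)\in\mathcal B_l}\sup_a|D_{m,n}[\varphi_a]|\Big]\le C\epsilon(l). \tag{2.2}$$

The geometry of $E$ plays no role in this bound.

### (b) Asymptotic regularity

The next lemma adapts Ishikawa's (1976) theorem from norms to transport costs. It will also be used in §5, so here $d$ need not be bounded.

**Lemma 2.5.** *Let $\varpi$ be non-expansive on $\mathcal P_p(E)$, and let $(S_n)$ be a $W_p$-bounded sequence such that*

$$\lim_{k\to\infty}\ \max_{(m,n)\in\mathcal B_{2^k}}W_p(S_n,R_{m,n})=0. \tag{2.3}$$

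*Then $W_p\big(S_n,\tfrac12(S_n+\varpi(S_n))\big)\to0$.*

*Proof.* All mixtures of the measures $S_n$ and $\varpi(S_n)$ lie in one ball. So the cost $\mathcal T$ between any two of them is bounded by some $B<\infty$.

For real $t\ge m$, put $S_t=S_{\lfloor t\rfloor}$ and $R_{m,t}=t^{-1}\big(mS_m+\int_m^t\varpi(S_u)\,\mathrm du\big)$. Convexity gives

$$\mathcal T(R_{m,t},R_{m,\lfloor t\rfloor})\le B/t,\qquad W_p(R_{m,t},R_{l,t})\le W_p(R_{m,l},S_l)\quad(m\le l\le t).$$

Cutting at powers of two, we deduce from (2.3) that, for every fixed $M$,

$$\lim_{m\to\infty}\ \sup_{m\le t\le Mm}W_p(S_t,R_{m,t})=0. \tag{2.4}$$

Fix $c\in(1,2]$ and an integer $J\ge1$, and let $\delta=\limsup_{t\to\infty}\mathcal T(S_t,S_{ct})$. Let $t\to\infty$ along a sequence realizing this upper limit, and put $m=\lfloor tc^{-J}\rfloor$. By (2.4), we can choose pairs $(\varphi,\psi)$ as in (1.2), depending on $t$, such that

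$$G(u):=R_{m,u}[\varphi]+R_{m,cu}[\psi]$$

satisfies $G(t)\ge\delta-o(1)$. For $tc^{-J}\le u\le t$, non-expansiveness gives

$$tG(t)-uG(u)=\int_u^t\big(\varpi(S_v)[\varphi]+\varpi(S_{cv})[\psi]\big)\,\mathrm dv\le(t-u)(\delta+o(1)).$$

Thus $G(u)\ge\delta-o(1)$ throughout this range. Since $\varphi+\psi\le0$,

$$(J+1)\delta-o(1)\le\sum_{0\le i\le J}G(tc^{-i})\le R_{m,tc^{-J}}[\varphi]+R_{m,ct}[\psi]\le B.$$

As $J$ is arbitrary, $\delta=0$.

The case $c=2$ and (2.4) give $W_p(S_n,R_{n,2n})\to0$. Finally, by convexity and dominated convergence,

$$\mathcal T\big(R_{n,2n},\tfrac12(S_n+\varpi(S_n))\big)\le\frac12\int_1^2\mathcal T(S_{cn},S_n)\,\mathrm dc\longrightarrow0.\qquad\blacksquare$$

*Proof of proposition 2.3.* Let $\varepsilon>0$. By tightness there is a finite set $A$ with $\varpi(\mu)[d(\cdot,A)]\le\varepsilon$ for all $\mu$. If $f$ is 1-Lipschitz, then $f_A=\min_{y\in A}(f(y)+d(\cdot,y))$ satisfies $f\le f_A\le f+2d(\cdot,A)$. Hence

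$$D_{m,n}[f]\le D_{m,n}[f_A]+2\varepsilon.$$

Up to an additive constant, $f_A$ is a function $\varphi_a$ for the exponent $1$. The bounds (2.2) are summable over $l=2^k$, $\varepsilon$ is arbitrary, and $W_p^p\le W_1$. So (2.3) holds almost surely.

Lemma 2.5 then gives

$$W_1(S_n,\varpi(S_n))=2W_1\big(S_n,\tfrac12(S_n+\varpi(S_n))\big)\longrightarrow0.$$

The result follows, since $\varpi$ is continuous and has relatively compact range. ∎

## 3. Almost-sure convergence

To exclude a slow drift along $\mathrm{Fix}(\varpi)$, we measure how well a fixed point can be approximated by finite sets. For a finite measure $\Pi$, define its quantization errors and its *quantization entropy* by

$$e_n(\Pi):=\inf_{1\le|A|\le n}\Pi[d(\cdot,A)],\qquad I(\Pi):=\sum_{n\ge1}\frac{e_n(\Pi)}n.$$

**Theorem 3.1.** *Assume hypotheses 2.1 and 2.2.*

(i) *If $\Pi\in\mathrm{Fix}(\varpi)$ and $I(\Pi)<\infty$, then $W_p(S_n,\Pi)$ converges almost surely.*

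(ii) *If such fixed points are dense in $\mathrm{Fix}(\varpi)$, then $S_n$ converges almost surely to a random element of $\mathrm{Fix}(\varpi)$.*

*Proof.* (i) Let $l=2^k$ and $N=\lceil\sqrt l\rceil$. Projecting $\Pi$ onto a nearly optimal set $A$ of at most $N$ points gives a probability $\Pi'$ with $W_1(\Pi,\Pi')\le e_N(\Pi)+1/l$. The cost $d^p$ is $p$-Lipschitz in each variable, so for every $\mu$,

$$|\mathcal T(\mu,\Pi)-\mathcal T(\mu,\Pi')|\le pW_1(\Pi,\Pi').$$

Apply (1.4) with $\nu=\Pi'$. For $(m,n)\in\mathcal B_l$, we get $\mathcal T(S_n,\Pi)\le\mathcal T(R_{m,n},\Pi)+\eta_k$, where

$$\eta_k:=2p\,(e_N(\Pi)+1/l)+\max_{(m,n)\in\mathcal B_l}\sup_a|D_{m,n}[\varphi_a]|.$$

Since $e_n(\Pi)$ is non-increasing and $I(\Pi)<\infty$, the series $\sum_ke_{\lceil2^{k/2}\rceil}(\Pi)$ converges. With (2.2), this gives $\sum_k\eta_k<\infty$ almost surely.

By (1.5), the sequence $u_n=\mathcal T(S_n,\Pi)$ satisfies

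$$nu_n\le mu_m+\sum_{m\le j<n}u_j+n\eta_k,\qquad(m,n)\in\mathcal B_{2^k}. \tag{3.1}$$

It therefore converges, by lemma A1.

(ii) Apply (i) to a countable dense family of such fixed points. By the triangle inequality, almost surely $W_p(S_n,\Pi)$ converges simultaneously for all $\Pi\in\mathrm{Fix}(\varpi)$. By proposition 2.3, one of these fixed points is a limit point of $(S_n)$. For that one, the limit is zero. ∎

The integral inequality of Del Moral & Miclo (2004, hypothesis 4.1) gives a second route. Let $\mathcal L$ be the set of 1-Lipschitz functions vanishing at a given point, with the $\sigma$-field generated by evaluations.

**Hypothesis 3.2.** *For all $f\in\mathcal L$ and all $\mu$, there is a non-negative measure $\gamma_{f,\mu}$ on $\mathcal L$, of mass at most $1$, such that for all $\nu$,*

$$|\varpi(\mu)[f]-\varpi(\nu)[f]|\le\int|\mu[h]-\nu[h]|\,\gamma_{f,\mu}(\mathrm dh).$$

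**Theorem 3.3.** *Assume hypotheses 2.1 and 3.2, and that the range of $\varpi$ is tight. Then $S_n$ converges almost surely to a random element of $\mathrm{Fix}(\varpi)$.*

*Proof.* Taking suprema shows that hypothesis 2.2 holds with $p=1$. Fix $m$, condition on $X_1,\dots,X_m$, and let $\Pi\in\mathrm{Fix}(\varpi)$. Put

$$u_n=\sup_{f\in\mathcal L}\mathbb E\big[\,|S_n[f]-\Pi[f]|\bigm|\mathcal F_m\big].$$

Hypothesis 3.2 at $\mu=\Pi$, Fubini's theorem and lemma 2.4 give

$$nu_n\le lu_l+\sum_{l\le j<n}u_j+Cn\epsilon(l),\qquad m\le l\le n\le2l.$$

By lemma A1, $u_n\le W_1(S_m,\Pi)+C\sum_{k\ge0}\epsilon(2^km)$ for all $n\ge m$. Optimizing over $\Pi$, we obtain

$$\mathbb E\big[\,|S_n[f]-S_m[f]|\bigm|\mathcal F_m\big]\le\zeta_m:=2W_1(S_m,\mathrm{Fix}(\varpi))+C\sum_{k\ge0}\epsilon(2^km).$$

The variables $\zeta_m$ are uniformly bounded, and tend to zero almost surely by proposition 2.3. So $S_n[f]$ converges in $\mathbb L^1$ to some $Y$, and

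$$|S_m[f]-\mathbb E[Y\mid\mathcal F_m]|\le\zeta_m.$$

By martingale convergence, $S_m[f]\to Y$ almost surely. We conclude with a countable separating subset of $\mathcal L$ and proposition 2.3. ∎

## 4. The exact condition

We now show that, for metric non-expansiveness, the entropy condition is really needed.

**Theorem 4.1.** *For a compact metric space $E$, the following are equivalent.*

(i) *$E$ carries a majorizing measure.*

(ii) *For every $p\ge1$, every family of kernels satisfying hypotheses 2.1 and 2.2, and every initial law, $S_n$ converges almost surely to a random fixed point.*

(iii) *For every $W_1$-non-expansive $\varpi$ and every initial law, the occupation measures of the associated urn converge in law.*

The counterexample is an interaction that measures its own sampling error and turns it into a drift along a segment of fixed points. In the next proposition, $d$ need not be bounded.

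**Proposition 4.2.** *Let $U\subset E$ be closed and let $o\in U$. Let $x_-,x_+\notin U$ be distinct, and suppose that $\alpha_-,\alpha_+\ge0$ satisfy*

$$\alpha_-+\alpha_+=d(x_-,x_+),\qquad \alpha_\pm+\tfrac12d(o,x)\le d(x_\pm,x)\quad\text{for all }x\in U. \tag{4.1}$$

*Let $\lambda\in\mathcal P_1(U)$ have infinite support, and put $\nu=\frac12(\lambda+\delta_o)$. Suppose that the empirical measures $\nu_n$ of an i.i.d. sample from $\nu$ satisfy*

$$\sum_nW_1(\nu_n,\nu)/n=\infty\quad\text{almost surely.} \tag{4.2}$$

*Then there is a $W_1$-non-expansive map $\varpi$ on $\mathcal P_1(E)$ whose range and set of fixed points both equal*

$$\{\tfrac12\lambda+s\delta_{x_-}+(\tfrac12-s)\delta_{x_+}:\ 0\le s\le\tfrac12\}, \tag{4.3}$$

*and whose urn, started from a law in (4.3), has the following property. For the weak topology, $S_n$ almost surely fails to converge, and it does not converge in law.*

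*Proof.* On $E_0=U\cup\{x_-,x_+\}$, define $f=0$ on $U$ and $f(x_\pm)=\pm\alpha_\pm$. For $\mu\in\mathcal P_1(E_0)$, let $\tilde\mu$ be obtained by moving the masses at $x_\pm$ to $o$.

Let $h$ be 1-Lipschitz on $U$ with $h(o)=0$, extended by zero at $x_\pm$. By (4.1), both $f+h/2$ and $-f+h/2$ are 1-Lipschitz on $E_0$. Hence

$$|\mu[f]-\mu'[f]|+\tfrac12W_1(\tilde\mu,\tilde\mu')\le W_1(\mu,\mu'). \tag{4.4}$$

*Choice of the feedback.* The variables $\rho_n=W_1(\nu_n,\nu)$ are positive and tend to zero almost surely. Put $t_1=1$ and $n_0'=0$. Given $t_i$, first choose $n_i>n'_{i-1}$, then $n_i'>n_i$, then $s_i\in(0,t_i)$, so that with probability at least $1-2^{-i}$,

$$s_i\le\rho_n\le t_i\ \text{ for }n_i\le n<n_i',\qquad\sum_{n_i\le n<n_i'}\frac{\rho_n}{n+1}\ge i. \tag{4.5}$$

This is possible by (4.2). Then put $t_{i+1}=s_i/2$.

Define $\chi(r)=(-1)^ir/6$ on $[s_i,t_i]$ and $\chi(0)=0$. Interpolate linearly between these intervals, and keep $\chi$ constant after $t_1$. The function $\chi$ is $\frac12$-Lipschitz.

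*The map.* By (4.4), the function

$$u(\mu)=\mu[f]+\chi(W_1(\tilde\mu,\nu))$$

is 1-Lipschitz on $\mathcal P_1(E_0)$. Extend it to a real 1-Lipschitz function on $\mathcal P_1(E)$.

For $t\in[-\alpha_-/2,\alpha_+/2]$, let $\Pi_t$ be the element of (4.3) with $\Pi_t[f]=t$. Then $W_1(\Pi_t,\Pi_{t'})=|t-t'|$. Let $P$ be the projection of $\mathbb R$ onto this interval, and set $\varpi(\mu)=\Pi_{P(u(\mu))}$. This map is non-expansive, and it fixes every $\Pi_t$.

*The dynamics.* The urn stays in $E_0$. Since $\tilde\Pi_t=\nu$ for all $t$, the measures $\tilde S_n$ are the empirical measures of an i.i.d. sample from $\nu$. We may therefore identify $\rho_n$ with $W_1(\tilde S_n,\nu)$. By the Borel–Cantelli lemma, (4.5) holds for all large $i$.

The bounded sequence $z_n=S_n[f]$ satisfies

$$z_{n+1}-z_n=\frac{P(z_n+\chi(\rho_n))-z_n}{n+1}+\xi_{n+1},$$

where the $\xi_n$ are martingale increments of size $O(1/n)$. Thus $\sum_n\xi_n$ converges almost surely.

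Let $i$ be large and even. Whenever $n_i\le n<n_i'$ and $z_n\le\alpha_+/2-t_i$, the drift term is at least $\rho_n/(6(n+1))$. By (4.5) and boundedness, $z_n$ must exceed $\alpha_+/2-t_i$ at some time in $[n_i,n_i']$. After the last such time it makes one step of size $O(1/n_i)$, and then has non-negative drift until $n_i'$. Hence, almost surely,

$$z_{n_i'}\ge\alpha_+/2-o(1)\quad\text{along even }i.$$

In the same way, $z_{n_i'}\le-\alpha_-/2+o(1)$ along odd $i$. The times $n_i'$ are deterministic, and $f$ extends to a bounded continuous function on $E$. Both assertions follow. ∎

Since $W_1(\nu_n,\nu)\ge e_n(\nu)\ge\frac12e_n(\lambda)$, the assumptions on $\lambda\in\mathcal P_1(U)$ hold whenever $I(\lambda)=\infty$.

*Proof of theorem 4.1.* By lemma B2, (i) holds if and only if every probability on $E$ has finite quantization entropy. So (i) implies (ii), by theorem 3.1. Non-expansive urns satisfy (2.1), so (ii) implies (iii).

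Suppose that (i) fails, and take $\lambda_0$ with $I(\lambda_0)=\infty$. If $\lambda_0\le\lambda_1+\dots+\lambda_N$, then $e_{Nn}(\lambda_0)\le\sum_{i=1}^Ne_n(\lambda_i)$, so one of $\lambda_1,\dots,\lambda_N$ has infinite entropy. By compactness, there is a point $o$ such that the restriction of $\lambda_0$ to every ball of positive radius centred at $o$ has infinite entropy. It remains to arrange (4.1) with such a ball as $U$. Note that $E$ is infinite.

Suppose first that there are distinct points $x_\pm\ne o$ with

$$d(x_-,x_+)<d(x_-,o)+d(o,x_+).$$

Choose $0\le\alpha_\pm<d(x_\pm,o)$ with sum $d(x_-,x_+)$. Then (4.1) holds for every sufficiently small ball.

Otherwise $d(x,y)=d(x,o)+d(o,y)$ for all distinct $x,y$. Take any distinct $x_\pm\ne o$, put $\alpha_\pm=d(x_\pm,o)$, and take a ball avoiding $x_\pm$. Again (4.1) holds.

In both cases, proposition 4.2 applied to the normalized restriction of $\lambda_0$ to $U$ contradicts (iii). ∎

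**Corollary 4.3.** *Let $E=\{0,1,2,\dots\}$ have the discrete metric, so that non-expansiveness refers to total variation. Under hypotheses 2.1 and 2.2, $S_n$ converges almost surely if the fixed points of finite Shannon entropy are dense in $\mathrm{Fix}(\varpi)$. Conversely, for every law $\lambda$ on $\{2,3,\dots\}$ with infinite Shannon entropy, there is a non-convergent urn satisfying both hypotheses whose fixed points are the measures $\frac12\lambda+s\delta_0+(\frac12-s)\delta_1$, $0\le s\le\frac12$.*

*Proof.* By lemma B1, the two entropies are finite together. Apply theorem 3.1, and proposition 4.2 with $\alpha_\pm=\frac12$. ∎

## 5. An extension to Euclidean spaces

We now take $E=\mathbb R^q$ and consider urns only. There is no tightness assumption, and the measures $\varpi(\mu)$ are only required to have a $p$th moment. Put $V(x)=|x|^p$. The entropy condition is replaced by

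$$\sum_{k\ge0}\Pi\big[V\mathbb 1_{\{|x|>2^k\}}\big]^{1/p}<\infty. \tag{5.1}$$

Any moment of order greater than $p$ implies (5.1). For $p=1$, it is equivalent to $\int|x|\ln(1+|x|)\,\Pi(\mathrm dx)<\infty$.

**Theorem 5.1.** *Let $\varpi$ be a $W_p$-non-expansive map of $\mathcal P_p(\mathbb R^q)$ into itself. Suppose that $\mathrm{Fix}(\varpi)$ is non-empty, and that the fixed points satisfying (5.1) are $W_p$-dense in it. Then, almost surely, the occupation measures of the urn converge weakly to a random fixed point.*

*For $p=q=1$, every law $\lambda$ on $[0,\infty)$ with finite mean that violates (5.1) gives a non-convergent, non-expansive urn whose fixed points are the measures $\frac12\lambda+s\delta_{-1}+(\frac12-s)\delta_{-2}$, $0\le s\le\frac12$.*

For example, draw two past values independently and uniformly, and combine them with coefficients $\cos\theta$ and $\sin\theta$, where $\theta$ is a fresh uniform angle. This is Kac's collision rule. Its map is $W_2$-non-expansive, and its fixed points are the centred Gaussian laws (see Tanaka 1973). So $S_n$ converges almost surely to a centred, possibly degenerate, Gaussian law with random variance.

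The second assertion of the theorem follows from proposition 4.2, with $U=[0,\infty)$, $o=0$ and $\alpha_\pm=\frac12$. Indeed, $\nu_n$ is almost surely supported by $[0,n]$ for all large $n$. Then $W_1(\nu_n,\nu)\ge\int(x-n)_+\,\nu(\mathrm dx)$, which gives (4.2).

We prove the first assertion in three steps. By conditioning, we may assume that $X_1$ is deterministic.

### (a) The distance to a fixed point

Let $\Pi$ be a fixed point satisfying (5.1). Then $1+\mathcal T(\mu,\Pi)$ is comparable to $1+\mu[V]$, and $\varpi(\mu)[V]\le C(1+\mu[V])$. In particular each $S_n[V]$ is integrable, and

$$M_n:=\sum_{1\le j<n}\frac{V(X_{j+1})-\varpi(S_j)[V]}{j+1}$$

is a martingale. Summation by parts gives

$$nD_{m,n}[V]=nM_n-mM_m-\sum_{m\le j<n}M_j. \tag{5.2}$$

For $l=2^k$, put $r=l^{1/(16pq)}$ and

$$Y_k:=1+S_{2l}[V]+\frac1l\sum_{l\le j<2l}\varpi(S_j)[V].$$

For $(m,n)\in\mathcal B_l$, both $S_n[V]$ and $R_{m,n}[V]$ are at most $2Y_k$. Moreover, $\mathbb E[Y_k]\le C(1+\mathbb E[\mathcal T(S_{2l},\Pi)])$.

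Choose a net $A$ of the ball $B(0,r)$ that contains $0$, has at most $\lceil\sqrt l\rceil$ points, and has mesh at most $Crl^{-1/(2q)}$. Project the ball onto $A$, send its complement to $0$, and let $\Pi'$ be the image of $\Pi$. By (5.1), the numbers $b_k=W_p(\Pi,\Pi')$ are summable. Whenever $\mu[V]\le2Y_k$, the triangle inequality gives

$$|\mathcal T(\mu,\Pi)-\mathcal T(\mu,\Pi')|\le Cb_kY_k.$$

The potentials (1.3) associated with $A$ all have the same leading term:

$$|\varphi_a(x)-V(x)|\le pr(|x|+r)^{p-1}. \tag{5.3}$$

For $|x|>r^2$, this bound is at most $CV(x)/r$. That region therefore contributes at most $CY_k/r$ to $|D_{m,n}[\varphi_a-V]|$.

For $|x|\le r^2$, the bound is at most $Cr^{2p}$, and we may restrict $a$ to take values in $[-(2r^2)^p,0]$. Use a grid of $l+1$ values in this interval and the maximal Azuma–Hoeffding inequality. The contribution of this region, maximized over $a$ and $\mathcal B_l$, then has expectation at most

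$$Cr^{2p}l^{-1/4}\sqrt{\ln(l+1)}\le Cl^{-1/10}.$$

Combining these bounds with (1.4), we obtain, for $(m,n)\in\mathcal B_l$,

$$\mathcal T(S_n,\Pi)\le\mathcal T(R_{m,n},\Pi)+D_{m,n}[V]+\eta_k.$$

Here $\eta_k\ge0$ and $\mathbb E[\eta_k]\le c_k(1+\mathbb E[\mathcal T(S_{2l},\Pi)])$, for a deterministic summable sequence $(c_k)$.

By (1.5) and (5.2), the sequence $u_n=\mathcal T(S_n,\Pi)-M_n$ satisfies (3.1). Lemma A1 gives $u_{2l}\le u_l+2\eta_k$. Taking expectations,

$$(1-2c_k)\big(1+\mathbb E[\mathcal T(S_{2l},\Pi)]\big)\le1+\mathbb E[\mathcal T(S_l,\Pi)].$$

These expectations are therefore bounded in $k$, and $\sum_k\mathbb E[\eta_k]<\infty$.

Since $M_n\ge-u_n\ge-u_1-2\sum_k\eta_k$, the martingale $M$ is bounded in $\mathbb L^1$. So it converges almost surely. Then $(u_n)$ is bounded below, and it converges by lemma A1. Thus $W_p(S_n,\Pi)$ converges.

By density, this holds almost surely for all fixed points simultaneously. In particular, $S_n[V]$ and $\varpi(S_n)[V]$ are almost surely bounded.

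### (b) Vanishing of the sampling error

We now prove (2.3). Put $w=1+V$. An $\mathbb L^1$-bounded martingale has almost surely square-summable increments (Austin 1966). Hence $\sum_j(w(X_{j+1})/j)^2<\infty$. A series of uniformly bounded non-negative adapted variables converges, almost surely, exactly when the series of their conditional means does. Therefore

$$\sum_j\varpi(S_j)\big[(1\wedge(w/j))^2\big]<\infty\quad\text{almost surely.} \tag{5.4}$$

Fix $\varepsilon\in(0,1)$. By subdividing dyadic annuli, partition $\mathbb R^q$ into cells $Q$, with marked points $x_Q\in Q$ and weights $w_Q=w(x_Q)$, such that:

- $\operatorname{diam}Q\le\varepsilon(1+|x|)$ for all $x\in Q$;
- for each $i$, at most $C_\varepsilon$ cells satisfy $2^i\le w_Q<2^{i+1}$.

On $Q$, the function $w$ is comparable to $w_Q$, and $|w-w_Q|\le C\varepsilon w$. Move all mass to the marked points and leave the common mass in place. This gives

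$$\mathcal T(S_n,R_{m,n})\le C\varepsilon^p(S_n+R_{m,n})[w]+C\sum_Qw_Q|D_{m,n}(Q)|, \tag{5.5}$$

with $C$ independent of $\varepsilon$. For $l=2^k$, put $\theta_{k,Q}=w_Q/l$. Call $Q$ *light* if $\theta_{k,Q}\le1$, and *heavy* otherwise.

*Light cells.* Let $\tau$ be the first $j$ at which either $\varpi(S_j)[w]$ or the $j$th partial sum of (5.4) exceeds a level $H\ge1$. Then $\mathbb P[\tau=\infty]\to1$ as $H\to\infty$. Set

$$N_{k,Q}=\sum_{l\le j<2l\wedge\tau}\varpi(S_j)(Q),\qquad Z_{k,Q}=\max_{l\le n\le2l}\Big|\sum_{l\le j<n\wedge\tau}\big(\mathbb 1_Q(X_{j+1})-\varpi(S_j)(Q)\big)\Big|.$$

By the definition of $\tau$,

$$N_{k,Q}\le CH/\theta_{k,Q},\qquad\sum_k\sum_{Q\text{ light}}\theta_{k,Q}^2N_{k,Q}\le CH.$$

The martingale Rosenthal inequality (Hall & Heyde 1980, theorem 2.12), with Doob's inequality, bounds the fourth moment of a martingale's maximum by a constant times the sum of two terms. These are the second moment of its predictable quadratic variation, and the sum of the fourth moments of its increments. For light $Q$, this gives

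$$\mathbb E[Z_{k,Q}^4]\le C\,\mathbb E[N_{k,Q}^2+N_{k,Q}]\le CH\theta_{k,Q}^{-1}\,\mathbb E[N_{k,Q}].$$

Hence $\sum_k\sum_{Q\text{ light}}\theta_{k,Q}^3Z_{k,Q}^4<\infty$ almost surely. Also, $\sum_{Q\text{ light}}\theta_{k,Q}^{1/4}$ is bounded in $k$. So on $\{\tau=\infty\}$, uniformly over $\mathcal B_l$,

$$\sum_{Q\text{ light}}w_Q|D_{m,n}(Q)|\le2\sum_{Q\text{ light}}\theta_{k,Q}^{1/4}\big(\theta_{k,Q}^3Z_{k,Q}^4\big)^{1/4}\longrightarrow0.$$

Letting $H\to\infty$ shows that the left-hand side tends to zero almost surely.

*Heavy cells.* Since $w(X_{j+1})/j\to0$, for large $k$ no heavy cell contains any of $X_{l+1},\dots,X_{2l}$. Then $D_{m,n}(Q)\le0$ for every heavy $Q$, and

$$\sum_{Q\text{ heavy}}w_Q|D_{m,n}(Q)|\le\sum_{Q\text{ light}}w_Q|D_{m,n}(Q)|+|D_{m,n}[V]|+C\varepsilon(S_n+R_{m,n})[w].$$

By (5.2) and the convergence of $M$, we have $D_{m,n}[V]\to0$ uniformly over $\mathcal B_l$. Since $\varepsilon$ is arbitrary, (5.5) proves (2.3).

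### (c) Identification of the limit

Part of the $p$th moment may escape to infinity. We handle this with an argument of Opial (1967); see Naldi & Savaré (2021) for its use in Wasserstein spaces.

Suppose that $\mu_i\to\mu$ weakly and that $\mu_i[V]\to\mu[V]+b<\infty$. Then

$$\mathcal T(\mu_i,\nu)\longrightarrow\mathcal T(\mu,\nu)+b\qquad\text{for all }\nu\in\mathcal P_p(\mathbb R^q). \tag{5.6}$$

To see this, first let $\nu$ have finite support. The functions $\varphi_a-V$ are locally equi-Lipschitz and, by (5.3), uniformly $O((1+|x|)^{p-1})$. Their integrals therefore converge uniformly in $a$, and (1.3) gives (5.6). The general case follows by approximating $\nu$ in $W_p$.

By step (a), $(S_n)$ is almost surely tight. Consider a subsequence along which $S_n\to\mu$ weakly and $S_n[V]\to\mu[V]+b$. By step (b) and lemma 2.5, the measures $\frac12(S_n+\varpi(S_n))$ have the same two limits. By linearity, so do the measures $\varpi(S_n)$. Then (5.6) gives

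$$\mathcal T(\mu,\varpi(\mu))+b=\lim\mathcal T(\varpi(S_n),\varpi(\mu))\le\lim\mathcal T(S_n,\mu)=b.$$

So $\mu$ is a fixed point.

Let $(\mu',b')$ come from another such subsequence. By step (a), both $\mathcal T(S_n,\mu)$ and $\mathcal T(S_n,\mu')$ converge along the full sequence. Hence

$$b=b'+\mathcal T(\mu',\mu),\qquad b'=b+\mathcal T(\mu,\mu').$$

This forces $\mu=\mu'$, and proves theorem 5.1. ∎

## Appendix A. A difference inequality

**Lemma A1.** *Let $m\le m'\le2m$ and $\eta\ge0$. Suppose that real numbers $u_n$ satisfy*

$$nu_n\le mu_m+\sum_{m\le j<n}u_j+n\eta\qquad\text{for }m\le n\le m'.$$

*Then $u_n\le u_m+2\eta$ in this range. In particular, a sequence that is bounded below and satisfies (3.1), with $\eta_k\ge0$ and $\sum_k\eta_k<\infty$, converges.*

*Proof.* Let $v=\max_{m\le n\le m'}(u_n-u_m)\ge0$. Since $(n-m)/n\le\frac12$, we have $v\le v/2+\eta$. This proves the first assertion.

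Under (3.1), iteration gives $u_n\le u_m+2\sum_{i\ge k}\eta_i$ for $n\ge m\ge2^k$. Hence $(u_n)$ is bounded and $\limsup u_n\le\liminf u_n$. ∎

## Appendix B. About the entropy condition

The arguments of this appendix are classical in the theory of majorizing measures (Fernique 1975; Talagrand 2021). We include them in the form needed here. Assume that $d\le1$, and put

$$J_\sigma(x):=\int_0^1\ln\frac1{\sigma(B(x,r))}\,\mathrm dr,\qquad \mathcal H(\Pi):=\inf_\sigma\Pi[J_\sigma],$$

where $\sigma$ ranges over probabilities. For the discrete metric, $\mathcal H$ is the Shannon entropy.

**Lemma B1.** *For every probability $\Pi$, we have $I(\Pi)\le\mathcal H(\Pi)\le C(1+I(\Pi))$, with a universal constant $C$.*

*Proof.* Let $A_n$ consist of $n$ independent samples from $\sigma$. Then

$$\sum_{n\ge1}\frac{\mathbb E[d(x,A_n)]}n=\int_0^1\sum_{n\ge1}\frac{(1-\sigma(B(x,r)))^n}n\,\mathrm dr=J_\sigma(x).$$

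Integrating against $\Pi$ gives the first inequality.

For the second, choose sets $A_k'$ of at most $2^k$ points with $\Pi[d(\cdot,A_k')]\le e_{2^k}(\Pi)+2^{-k}$, for $k\ge0$. Let $\sigma$ be the mixture of their uniform laws with weights $2^{-k-1}$. If $k$ is the first index with $d(x,A_k')\le r$, then $\sigma(B(x,r))\ge2^{-2k-1}$. Hence

$$J_\sigma(x)\le(\ln2)\Big(1+2\sum_kd(x,A_k')\Big).$$

We conclude using $\sum_ke_{2^k}(\Pi)\le2I(\Pi)$. ∎

**Lemma B2.** *A compact metric space carries a majorizing measure if and only if $I(\Pi)<\infty$ for every probability $\Pi$ on it.*

*Proof.* The direct implication follows from lemma B1.

Conversely, suppose that $I$ is finite everywhere. Then it is bounded: if $I(\Pi_i)\ge4^i$ for all $i\ge1$, then $I(\sum_i2^{-i}\Pi_i)=\infty$. So $\mathcal H$ is bounded by some $B$.

The map $\sigma\mapsto J_\sigma(x)$ is convex. It is also lower semicontinuous, by the portmanteau theorem and Fatou's lemma. By compactness, it therefore suffices to find, for any points $x_1,\dots,x_N$, a probability $\sigma$ with $J_\sigma(x_i)\le B+1$ for all $i$.

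Suppose that there is none. Then the non-empty convex set

$$\{v\in\mathbb R^N:\ \text{for some }\sigma,\ J_\sigma(x_i)\le v_i\text{ for all }i\}$$

is disjoint from $(-\infty,B+1)^N$. Separation gives a probability $\Pi$ on $\{x_1,\dots,x_N\}$ such that $\Pi[J_\sigma]\ge B+1$ whenever all the $J_\sigma(x_i)$ are finite. Mixing an arbitrary $\sigma$ with a vanishing proportion of the uniform law on these points removes this restriction. So $\mathcal H(\Pi)\ge B+1$, a contradiction. ∎

**Examples.** Let $N(r)$ be the number of balls of radius $r$ needed to cover $E$. Since $e_n(\Pi)\le\int_0^1\mathbb 1_{\{N(r)>n\}}\,\mathrm dr$, the condition $\int_0^1\ln N(r)\,\mathrm dr<\infty$ implies (1.1). This covers all compact subsets of Euclidean spaces.

The converse is false. Let $E$ consist of $0$ and the vectors $v_i/\ln i$, $i\ge2$, where $(v_i)$ is the standard basis of $\ell^1$. Then $\ln N(r)$ is of order $1/r$, so the integral diverges. Yet (1.1) holds for the law that gives mass $\frac12$ to $0$ and masses proportional to $i^{-2}$ to the other points.

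Finally, consider the genome space $\{0,1\}^{\mathbb N}$ with $d(x,y)=\sum_{i\ge1}\omega_i|x_i-y_i|$, where $(\omega_i)$ is positive, non-increasing and summable. Keeping the first $k$ coordinates gives $e_{2^k}(\Pi)\le\sum_{i>k}\omega_i$ for every $\Pi$.

For a lower bound, take the uniform law and a block of coordinates $(h,2h]$ with $h\ge16k$ and $k\ge1$. By Hoeffding's inequality, with probability at least $\frac12$ a uniform point differs from each of $2^k$ given points in at least $h/4$ places of this block. Summing over $h=16k,32k,\dots$ gives $e_{2^k}\ge\frac1{16}\sum_{i>32k}\omega_i$.

By lemma B2 and theorem 4.1, all $W_1$-non-expansive urns on this space converge if and only if $\sum_ii\,\omega_i<\infty$.
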